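\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{keylem}{Lemma}
\renewcommand{\thekeylem}{\Alph{keylem}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{d_{\mathrm{h}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xx}{\mathbf{x}}

\begin{document}
\title[Critical exponents for vector-valued linear statistics]{Critical exponents and fluctuations for vector-valued linear statistics of Bergman DPP}
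\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a standard weighted Bergman determinantal point process on the unit ball of $\C^n$. For each standard weighted Bergman space $A^p_\gamma$, $0<p<\infty$, we find exactly the exponents $s$ for which the weighted Poincar\'e series over a typical configuration converges for all $f\in A^p_\gamma$. One null set serves for all exponents and all base points. For $A^2(\D)$ the condition is $s>3/2$. This settles the endpoint announced by Bufetov and Qiu, which the theorem of Lin, Qiu and Wang does not cover. For $1<p<\infty$ and $s>n$, up to and including the critical exponent, we prove a law of large numbers with exact asymptotics for the norm of the associated vector-valued linear statistic. For $p\ge2$, and under a further restriction on $s$ for $1<p<2$, we also determine the order of the variance and the nature of the fluctuations. For $A^2(\D)$ there is a second transition: the squared norm satisfies a central limit theorem when $1<s\le5/4$, and converges after centering alone when $5/4<s\le3/2$.
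\end{abstract}

\maketitle

\section{Introduction}
Let $\B$ be the unit ball of $\C^n$, $n\ge1$, with normalized Lebesgue measure $\mu$, and put
\[
\delta(x)=1-|x|^2,\qquad \mathrm{d}\lambda=\delta^{-n-1}\dd\mu .
\]
For $\gamma>n$, choose $c_\gamma$ so that $\mathrm{d}\mu_\gamma=c_\gamma\delta^\gamma\dd\lambda$ is a probability measure. The Bergman space $A^p_\gamma$ consists of the holomorphic functions in $L^p(\mu_\gamma)$, and the reproducing kernel of $A^2_\gamma$ is
\[
K_\gamma(w,x)=(1-\ip wx)^{-\gamma}.
\]
In this parametrization the unweighted spaces correspond to $\gamma=n+1$. Our reference for these spaces is \cite{Zh}.

Fix $\nu>n$. Let $\PP$ be the determinantal point process on $(\B,\mu_\nu)$ with kernel $K_\nu$; expectations and variances refer to $\PP$. We call $n=1$, $\nu=\gamma=p=2$ the \emph{classical case}. There $A^p_\gamma=A^2(\D)$, and by Peres--Vir\'ag \cite{PV} the process is the zero set of the power series with i.i.d.\ standard complex Gaussian coefficients.

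Let $\varphi_z$ be the involutive automorphism of $\B$ exchanging $0$ and $z$, and write
\[
\dist(z,x)=\log\frac{1+|\varphi_z(x)|}{1-|\varphi_z(x)|},\qquad \UU_R(z)=\{x\in\B:\dist(z,x)<R\}.
\]
Bufetov--Qiu \cite{BQ} recover a Bergman function $f$ from its values on a typical configuration $X$ by means of the weighted Poincar\'e series
\begin{equation}\label{series}
\sum_{k=0}^\infty\ \sum_{\substack{x\in X\\ k\le \dist(z,x)<k+1}}e^{-s\dist(z,x)}f(x).
\end{equation}
In the classical case, for $1<s\le3/2$, they showed that the norms of the partial sums, viewed as functionals on $A^2(\D)$, are unbounded in $L^2(\PP)$. They also announced that almost surely \eqref{series} diverges for some $f\in A^2(\D)$ \cite[Proposition~1.13 and Remark~1.13]{BQ}. Lin--Qiu--Wang \cite[Theorem~1.1]{LQW} proved this for each fixed $z$ and each fixed $1<s<3/2$. Our first theorem gives the exact threshold, including the behaviour at the endpoint, in every dimension and for every $p$.

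\begin{theorem}\label{thm-main}
Let $\nu,\gamma>n$ and $0<p<\infty$, and set
\[
s_1=\frac\gamma p+n\max\Big\{0,1-\frac1p\Big\}.
\]
For $\PP$-almost every $X$, the following holds for all $z\in\B$ and all $s\in\R$. If $s>s_1$, then $\sum_{x\in X}e^{-s\dist(z,x)}|f(x)|<\infty$ for every $f\in A^p_\gamma$. If $s\le s_1$, then \eqref{series} diverges for some $f\in A^p_\gamma$.
\end{theorem}

From now on, except in \S\ref{sec-small-p}, we assume $1<p<\infty$ and put $q=p/(p-1)$. Then $n<s_1<\gamma$. For real $R\ge1$, define
\[
\Theta_R^{(s,z)}(X)=\sum_{x\in X\cap\UU_R(z)}e^{-s\dist(z,x)}K_\gamma(\cdot,x),\qquad
S_R^{(s,z)}=\big\|\Theta_R^{(s,z)}\big\|_{A^q_\gamma}^q .
\]
With $\sigma$ the normalized surface measure on $\partial\B$, set
\[
M_R(s)=\int_0^Re^{q(s_1-s)u}\dd u,\qquad
\Phi(z)=\int_{\partial\B}\Big(\frac{|1-\ip\zeta z|^2}{1-|z|^2}\Big)^{\gamma(q-1)}\dd\sigma(\zeta).
\]

\begin{theorem}\label{thm-lln}
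Let $\nu,\gamma>n$ and $1<p<\infty$. There are constants $c(s)\in(0,\infty)$, given by \eqref{constant}, such that almost surely, for all $z\in\B$ and all $n<s\le s_1$,
\[
\lim_{R\to\infty}\frac{S_R^{(s,z)}}{\E S_R^{(s,z)}}=1
\quad\text{and}\quad
\lim_{R\to\infty}\frac{S_R^{(s,z)}}{M_R(s)}=c(s)\Phi(z).
\]
In the classical case,
\begin{equation}\label{explicit}
c(s)=\frac1{64}-\frac18\int_1^\infty\frac{a^s}{(1+a)^5}\dd a,\qquad
\Phi(z)=\frac{1+4|z|^2+|z|^4}{(1-|z|^2)^2}.
\end{equation}
\end{theorem}

At the classical endpoint the growth is therefore linear: almost surely, for all $z\in\D$,
\[
\big\|\Theta_R^{(3/2,z)}\big\|^2_{A^2(\D)}\sim\frac{32-3\pi}{2048}\,\Phi(z)\,R .
\]
The first limit in Theorem~\ref{thm-lln} was obtained in \cite[Theorem~1.2]{LQW} in the classical case, for fixed $z$, fixed $1<s<3/2$ and integer $R$.

The fluctuations are governed by a second exponent. Put
\[
s_2=\frac\gamma p+\frac n{2q},\qquad V_R(s)=\int_0^Re^{2q(s_2-s)u}\dd u .
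\]

\begin{theorem}\label{thm-clt}
Let $\nu,\gamma>n$, $1<p<\infty$, $z\in\B$ and $n<s\le s_1$. Assume that
\begin{equation}\label{hyp}
(q-1)(\gamma-s)<\gamma-n,
\end{equation}
which is automatic if $p\ge2$. Then $S_R=S_R^{(s,z)}$ satisfies $\Var S_R\asymp V_R(s)$ for $R\ge3$. Moreover, as $R\to\infty$:
\begin{enumerate}
\item[(i)] if $s\le s_2$, then $(S_R-\E S_R)/\sqrt{\Var S_R}$ converges in law to $\mathcal N(0,1)$;
\item[(ii)] if $s>s_2$, then $S_R-\E S_R$ converges to a nonconstant random variable in $L^2(\PP)$, and almost surely along the integers.
\end{enumerate}
\end{theorem}

In the classical case the variance has order $e^{(5-4s)R}$, $R$ or $1$ according as $s<5/4$, $s=5/4$ or $s>5/4$. The upper bound in \cite{LQW} is $e^{(3-2s)R}$, which is exponentially larger for every $1<s<3/2$. For the unweighted space $A^2$ in dimension $n\ge2$ we have $s_2=(3n+2)/4\le n$, so only (ii) occurs. We do not describe the fluctuations when \eqref{hyp} fails. For limit theorems on scalar radial linear statistics in the disk, see \cite{BGL,FL}.

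Three key lemmas underlie these results. For a measurable kernel $b(w,x)$, write
\[
S[b]=\int_\B\Big|\sum_{x\in X}b(w,x)\Big|^q\dd\mu_\gamma(w).
\]
A family of kernels $(b_R)$ is \emph{of type $s$} if, for some $C$ independent of $R$,
\[
|b_R(w,x)|\le C\delta(x)^s|K_\gamma(w,x)|\,\one_{\{\dist(0,x)\le R+C\}}.
\]
The kernels defining $S_R^{(s,z)}$ form such a family for each fixed $z$.

\begin{keylem}\label{lem-mean}
For $n<s\le s_1$ and $z\in\B$, we have $\E S_R^{(s,z)}/M_R(s)\to c(s)\Phi(z)$ with $0<c(s)<\infty$. In the classical case \eqref{explicit} holds.
\end{keylem}

\begin{keylem}\label{lem-upper}
If $(b_R)$ is of type $s\in(n,s_1]$, then for $R\ge1$,
\[
\E S[b_R]\le CM_R(s),\qquad \Var S[b_R]\le CR^{-2}M_R(s)^2 .
\]
Under \eqref{hyp} we also have $\Var S[b_R]\le CV_R(s)$.
\end{keylem}

\begin{keylem}\label{lem-lower}
Under the assumptions of Theorem~\ref{thm-clt}, there is $c>0$ such that $\Var S_R^{(s,z)}\ge cV_R(s)$ for $R\ge3$.
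\end{keylem}

The proof in \cite{LQW} expands the variance in correlation functions of order at most four, which depends on having $q=2$. We instead obtain the mean from a horospherical limit, and bound the variance by the effect of deleting one point. The lower bound comes from correlating $S_R$ with the occurrence of tight clusters. As in \cite{LQW}, two short arguments lead from moment estimates to divergence.

\medskip
\noindent\emph{The derivation of Theorem~\ref{thm-lln} for fixed parameters.}
By Lemma~\ref{lem-upper}, Chebyshev's inequality and the Borel--Cantelli lemma, for each family of type $s\in(n,s_1]$ and each $\varepsilon>0$,
\begin{equation}\label{BC}
\frac{S[b_R]-\E S[b_R]}{M_R(s)}\longrightarrow0\quad\text{a.s., as $R\to\infty$ in $\varepsilon\mathbb N$.}
\end{equation}
Together with Lemma~\ref{lem-mean}, this gives both limits for fixed $(s,z)$ along $\varepsilon\mathbb N$. In \S\ref{sec-uniform} we pass to all $(s,z)$ and to real $R$.

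\medskip
\noindent\emph{The derivation of Theorem~\ref{thm-main} from Theorem~\ref{thm-lln} for $p>1$ and $n<s\le s_1$.}
The $N$-th partial sum of \eqref{series} equals $\int f\,\overline{\Theta_N^{(s,z)}}\dd\mu_\gamma$. This pairing identifies the dual of $A^p_\gamma$ with $A^q_\gamma$, with equivalent norms \cite[Chapter~2]{Zh}. Since $M_N(s)\ge N$, on the event of Theorem~\ref{thm-lln} these functionals have unbounded norms, for every $(s,z)$. The Banach--Steinhaus theorem then supplies $f$. The remaining cases are treated in \S\ref{sec-rest}.

\section{The proof of Lemma~\ref{lem-mean}}
Constants $c,C>0$ may depend on the fixed parameters, including $s$ and $z$, but never on $R$. We use throughout the notation
\begin{equation}\label{notation}
\tau=q(s_1-s),\qquad \beta=\gamma-(q-1)(\gamma-s),\qquad
m=\delta^{n-\tau}=\delta^{s+\beta-\gamma}=\delta^{\gamma-q(\gamma-s)} .
\end{equation}
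Condition \eqref{hyp} says that $\beta>n$. Also $2q(s_2-s)=2\tau-n$, so $\int_{\UU_R(z)}m^2\dd\lambda\asymp V_R(s)$.

\subsection{Facts about the ball}
The following can be found in \cite[Chapter~1]{Zh}. The measure $\lambda$ is invariant under automorphisms, $\lambda(\UU_u(z))=\sinh^{2n}(u/2)$, and
\begin{equation}\label{mobius}
1-\ip{\varphi_a(x)}{\varphi_a(y)}=\frac{\delta(a)(1-\ip xy)}{(1-\ip xa)(1-\ip ay)} .
\end{equation}
By continuity, \eqref{mobius} can be raised factor by factor to any real power, using principal branches. It implies
\begin{equation}\label{distance}
e^{-\dist(w,x)}=\frac{\delta(w)\delta(x)}{(1+|\varphi_w(x)|)^2\,|1-\ip wx|^2}.
\end{equation}
It also shows that moving $x$ a bounded hyperbolic distance changes $\delta(x)$ and $|1-\ip wx|$ by bounded factors, uniformly in $w$. Finally, it gives for each $\omega>0$ a radius $r_\omega\in(0,1)$ such that
\begin{equation}\label{positive}
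\operatorname{Re}K_\omega(w,x)\ge\tfrac12\delta(a)^{-\omega}\qquad(a\in\B,\ w,x\in\UU_{r_\omega}(a)).
\end{equation}
We shall often use the inequality $2|1-\ip wx|\ge\max\{\delta(w),\delta(x)\}$ and the Forelli--Rudin estimate
\begin{equation}\label{FR}
\int_\B\frac{\delta(x)^{t}}{|1-\ip wx|^{\omega}}\dd\lambda(x)\le C\delta(w)^{\min\{0,t-\omega\}}\qquad(t>n,\ \omega\ne t).
\end{equation}

\subsection{Facts about the process}
By \eqref{mobius}, $\PP$ is invariant under automorphisms. Its intensity is $c_\nu\lambda$, and for bounded $g\in L^1(\lambda)$,
\begin{equation}\label{linvar}
\Var\sum_{x\in X}g(x)=\frac{c_\nu^2}2\iint|g(x)-g(y)|^2\delta(\varphi_x(y))^\nu\dd\lambda(x)\dd\lambda(y)\le c_\nu\int|g|^2\dd\lambda .
\end{equation}
Let $\rho_k$ be the $k$-th correlation measure. Its density is positive at every tuple $\xx=(x_1,\dots,x_k)$ of distinct points, because the functions $K_\nu(\cdot,x_i)$ are linearly independent. Let $H_\xx$ be the kernel of the orthogonal projection onto their span. We use four known results.
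\begin{enumerate}
\item[(P1)] The reduced Palm measure $\PP^\xx$ is determinantal with kernel $K_\nu-H_\xx$ \cite{ST}. Thus, summing over tuples of distinct points,
\[
\E\sum_{\xx\in X^k}F(\xx,X\setminus\xx)=\int\E^\xx F(\xx,X)\dd\rho_k(\xx).
\]
\item[(P2)] If $\Pi\le K_\nu$ is an orthogonal projection, the process with kernel $\Pi$ can be coupled with $X$ so as to be a subset of $X$. This is Goldman's domination theorem \cite[Theorem~3.8]{Ly} combined with Strassen's theorem.
\item[(P3)] Increasing square-integrable functionals of the restrictions of $X$ to two disjoint sets have nonpositive covariance \cite[Theorem~3.7]{Ly}.
\item[(P4)] The tail $\sigma$-field of $\PP$ is trivial \cite{OO,BQS}.
\end{enumerate}

Put $[g]=\sup|g|+\int|g|\dd\lambda$. Under $\PP$ and under every $\PP^\xx$,
\begin{equation}\label{moments}
\Big\|\sum_{x\in X}|g(x)|\Big\|_{L^j}\le C_j[g]\qquad(0<j<\infty),
\end{equation}
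where $C_j$ depends neither on $\xx$ nor on its length. Indeed, for integer $j$, expand the $j$-th power according to which points coincide. Hadamard's inequality bounds the $i$-th correlation measure by $(c_\nu\lambda)^{\otimes i}$, and $\int|g|^i\dd\lambda\le[g]^i$ for every $i\ge1$.

For a kernel $b$, write $[b](w)=[b(w,\cdot)]$. If $(b_R)$ is of type $s\in(n,\gamma)$, then
\begin{equation}\label{bracket}
[b_R](w)\le C\delta_R(w)^{s-\gamma},\qquad\text{where }\delta_R=\max\{\delta,e^{-R}\}.
\end{equation}
To see this, note that $|1-\ip wx|\ge c\max\{\delta(x),\delta_R(w)\}$ wherever $b_R\ne0$. This bounds the supremum. It also gives $|1-\ip{w'}x|\le C|1-\ip wx|$ for $w'=(1-e^{-R})w$. Since $\delta(w')\ge\delta_R(w)$, applying \eqref{FR} at $w'$ bounds the integral.

\subsection{The asymptotics of $\E S_R$}
In the definition of $S_R=S_R^{(s,z)}$, substitute $w=\varphi_z(v)$ and $x=\varphi_z(\varphi_v(y))$. Put $u=\dist(0,v)$, $P_v(y)=e^{u-\dist(v,y)}$ and
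\[
g_{v,t}(y)=P_v(y)^s(1-\ip vy)^\gamma\,\frac{(1-\ip z{\varphi_v(y)})^\gamma}{(1-\ip zv)^\gamma}\,\one_{\{P_v(y)>e^{-t}\}} .
\]
We have $\dist(z,x)=\dist(v,y)$. Hence \eqref{mobius} and the invariance of $\PP$ give
\begin{equation}\label{meanformula}
\E S_R=c_\gamma\int_\B\Big(\frac{|1-\ip vz|^2}{\delta(z)\delta(v)}\Big)^{\gamma(q-1)}e^{-qsu}\,
\E\Big|\sum_{y\in X}g_{v,R-u}(y)\Big|^q\dd\lambda(v).
\end{equation}

Write $v=\tanh(u/2)\zeta$ with $\zeta\in\partial\B$, and let $u\to\infty$. Then $\varphi_v(y)\to\zeta$, and by \eqref{distance},
\[
P_v(y)\longrightarrow P_\zeta(y):=\frac{\delta(y)}{|1-\ip\zeta y|^2}.
\]
Since $|1-\ip\zeta y|\le2|1-\ip vy|$, we have, for all $u$ and $t$,
\[
|g_{v,t}(y)|\le C\delta(y)^s\big(1+|1-\ip\zeta y|^{\gamma-2s}\big).
\]
As $n<s<\gamma$, this majorant is bounded, and it is $\lambda$-integrable by \eqref{FR} and Fatou's lemma. By \eqref{moments}, its sum over $X$ has all moments. Define
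\[
Z_t=\sum_{y\in X,\ P_\zeta(y)>e^{-t}}P_\zeta(y)^s(1-\ip\zeta y)^\gamma,\qquad t\in\R\cup\{\infty\}.
\]
The law of $Z_t$ does not depend on $\zeta$, and $\Var Z_t>0$ by \eqref{linvar}. The level sets of $P_\zeta$ are $\lambda$-null. So, by dominated convergence, $\E|\sum g_{v,t}|^q$ tends to $\E|Z_t|^q$ when $u\to\infty$ with $t$ fixed, and to $\E|Z_\infty|^q$ when $u,t\to\infty$.

In polar coordinates, $\mathrm{d}\lambda=(n4^{-n}+o(1))e^{nu}\dd u\dd\sigma$ and $\delta(v)\sim4e^{-u}$. Also $\gamma(q-1)-qs+n=\tau$. By \eqref{moments} and \eqref{bracket}, the integrand of \eqref{meanformula} with respect to $\mathrm{d}u\dd\sigma$ is at most
\[
Ce^{\tau u}\min\{1,e^{q(\gamma-s)(R-u)}\},
\]
and $q(\gamma-s)-\tau=\gamma-n>0$. If $\tau>0$, substitute $u=R-t$. If $\tau=0$, the region $u>R$ contributes $O(1)$, and in the rest we substitute $u=R\theta$ with $0<\theta<1$. In both cases dominated convergence yields $\E S_R/M_R(s)\to c(s)\Phi(z)$, where
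\begin{equation}\label{constant}
c(s)=\frac{n\,c_\gamma}{4^{\,n+\gamma(q-1)}}\times
\begin{cases}
\displaystyle\tau\int_\R e^{-\tau t}\,\E|Z_t|^q\dd t,& s<s_1,\\[2mm]
\E|Z_\infty|^q,& s=s_1.
\end{cases}
\end{equation}
This constant is finite and positive.

\subsection{The constant in the classical case}
The formula for $\Phi$ is Parseval's identity. To find $c(s)$, take $z=0$ and use the first two correlation functions, as in \cite[(1.12)]{BQ} and \cite[\S2]{LQW}. With $t_i=e^{-\dist(0,x_i)}$ and integrals over $\UU_R(0)$,
\begin{align*}
\E S_R=\|\E\Theta_R\|^2&+\int t_1^{2s}K_2(x_1,x_1)^2\dd\mu(x_1)\\
&-\iint(t_1t_2)^sK_2(x_1,x_2)|K_2(x_1,x_2)|^2\dd\mu(x_1)\dd\mu(x_2).
\end{align*}
By rotation invariance $\E\Theta_R$ is a constant function, and it is bounded in $R$ since $s>1$. The angular mean of $K_2|K_2|^2$ is $(1+3r)/(1-r)^5$, where $r=|x_1x_2|^2$. Substituting $|x_i|=(1-t_i)/(1+t_i)$, we get
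\[
\E S_R=\frac1{64}\int_{e^{-R}}^1t^{2s-4}\dd t-\frac1{16}\iint_{[e^{-R},1]^2}\frac{(t_1t_2)^s}{(t_1+t_2)^5}\dd t_1\dd t_2+O(1),
\]
because the errors $O(t^{2s-3})$ and $O((t_1+t_2)^{2s-4})$ in the integrands are integrable. The first integral equals $M_R(s)$. In the second, use symmetry and put $t_2=at_1$ with $a\ge1$. This gives \eqref{explicit} and finishes the proof of Lemma~\ref{lem-mean}. At $s=3/2$, the integral in \eqref{explicit} equals $\frac12B(\frac52,\frac52)=3\pi/256$. \qed

\section{The proof of Lemma~\ref{lem-upper}}
\subsection{The estimate for the variance of a functional}
Write $D_xF(X)=F(X\cup\{x\})-F(X)$. The next inequality is a continuous form of the spectral gap of the bases-exchange walk \cite{ALOV}. We do not claim it as new, and we include a direct proof for our process.

\begin{lemma}\label{lem-poincare}
Let $F$ depend only on $X\cap B$, with $B\subset\B$ compact, and let $|F|$ be bounded by a polynomial in $\#(X\cap B)$. Then
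\[
\Var F\le\E\sum_{x\in X}|F(X)-F(X\setminus\{x\})|^2=c_\nu\int_\B\E^x|D_xF|^2\dd\lambda(x).
\]
\end{lemma}

\begin{proof}
The equality is (P1). For the inequality, first replace $K_\nu$ by the projection $\Pi$ onto the polynomials of degree at most $\ell$, and let $k$ be its rank. The $k$ points then have density $|\psi|^2$, where $\psi$ is the normalized Slater determinant of an orthonormal basis of the range of $\Pi$.

Let $\Pi_i$ denote $\Pi$ acting in the $i$-th variable. The antisymmetric functions in the range of $\Pi_1\cdots\Pi_k$ are the multiples of $\psi$, so $\Pi_1\cdots\Pi_k(F\psi)=(\E F)\psi$. Let $F_i$ be $F$ evaluated without the $i$-th point. Then $(1-\Pi_i)(F_i\psi)=0$. Since the $\Pi_i$ are commuting projections,
\[
\Var F=\|(1-\Pi_1\cdots\Pi_k)(F\psi)\|^2\le\sum_{i}\|(1-\Pi_i)(F\psi)\|^2\le\sum_i\|(F-F_i)\psi\|^2 .
\]
This is the inequality for $\Pi$.

By (P2), realize this process as $X_\ell\subset X$. The probability that $X_\ell\cap B\neq X\cap B$ is at most $\int_B(K_\nu-\Pi)(x,x)\dd\mu_\nu(x)$, which tends to $0$. Since $\#(X\cap B)$ has all moments, both sides of the inequality converge as $\ell\to\infty$.
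\end{proof}

Call a jointly measurable family of real functionals $(\xi_w)_{w\in\B}$ \emph{$L$-local} if $\xi_w$ depends only on $X\cap\UU_L(w)$.

\begin{lemma}\label{lem-local}
Let $(\xi_w)$ be $L$-local, with $|\xi_w|\le(1+\#(X\cap\UU_L(w)))^j$. For bounded compactly supported $g$,
\[
\Var\int\xi_w\,g(w)\dd\lambda(w)\le C_{L,j}\int|g|^2\dd\lambda .
\]
\end{lemma}

\begin{proof}
We have $D_x\xi_w=0$ unless $w\in\UU_L(x)$, and $\|D_x\xi_w\|_{L^2(\PP^x)}\le C_{L,j}$ by \eqref{moments}. So Lemma~\ref{lem-poincare} bounds the variance by $C_{L,j}\int(\int_{\UU_L(x)}|g|\dd\lambda)^2\dd\lambda(x)$. Now apply the Cauchy--Schwarz inequality, recalling that $\lambda(\UU_L(x))$ does not depend on $x$.
\end{proof}

\subsection{The conclusion: the proof of Lemma~\ref{lem-upper}}
Let $b=b_R$. By \eqref{moments} and \eqref{bracket},
\[
\E S[b]\le C\int\delta_R^{q(s-\gamma)}\delta^\gamma\dd\lambda\le C\big(M_R(s)+e^{\tau R}\big)\le CM_R(s).
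\]
For the variance, use $\big||A+a|^q-|A|^q\big|\le q|a|(|A|+|a|)^{q-1}$. Minkowski's inequality and \eqref{moments} give
\[
\|D_xS[b]\|_{L^2(\PP^x)}\le C\int|b(w,x)|\,[b](w)^{q-1}\dd\mu_\gamma(w).
\]
Let $\theta\ge0$ satisfy $n<\beta+\theta<\gamma$. Then $[b]^{q-1}\le C\delta_R^{\beta-\gamma}\le Ce^{\theta R}\delta^{\beta+\theta-\gamma}$, and \eqref{FR} yields
\begin{equation}\label{cost}
\int|b(w,x)|\,[b](w)^{q-1}\dd\mu_\gamma(w)\le Ce^{\theta R}\delta(x)^\theta m(x).
\end{equation}
The left side vanishes if $\dist(0,x)>R+C$. By Lemma~\ref{lem-poincare},
\[
\Var S[b]\le Ce^{2\theta R}\int_0^Re^{(2\tau-n-2\theta)u}\dd u .
\]
Under \eqref{hyp} we may take $\theta=0$, and the bound is $CV_R(s)$.

In general, $n-\beta=\tau-(\gamma-s)<\tau$. If $\tau=0$, this shows that \eqref{hyp} holds; the variance is then bounded, while $M_R(s)=R$. If $\tau>0$, choose
\[
\max\{0,n-\beta\}<\theta<\min\{\tau,\gamma-\beta\}.
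\]
Then $\Var S[b]\le CR\max\{e^{2\theta R},e^{(2\tau-n)R}\}\le CR^{-2}M_R(s)^2$. \qed

\section{The proof of Theorem~\ref{thm-lln}}\label{sec-uniform}
By Lemma~\ref{lem-mean}, it suffices to prove the first limit. Let $J$ be either $(n,s_1)$ or $\{s_1\}$, and fix $(s_0,z_0)\in J\times\B$. In the first case fix $\eta>0$ with $s_0+\eta<s_1$; in the second put $\eta=0$. In both cases
\[
e^{q\eta R}M_R(s_0+\eta)\asymp M_R(s_0).
\]
In this section $R\ge3$, the number $\varepsilon>0$ is small, and constants depend on $(s_0,z_0,\eta)$ but not on $\varepsilon$.

\subsection{The estimate for nearby parameters}
Suppose that $s\in J$ and that $|s-s_0|$, $\dist(z,z_0)$ and $|R'-R|$ are all at most $\varepsilon$. Write $u=\dist(z_0,x)$. We have
\[
(s-s_0)R-s\dist(z,x)=-s_0u+(s-s_0)(R-u)+O(\varepsilon).
\]
The indicators of $\UU_{R'}(z)$ and $\UU_R(z_0)$ differ only where $|u-R|\le2\varepsilon$. Using $|e^t-1|\le|t|e^{|t|}$, we obtain
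\begin{multline*}
\big|e^{(s-s_0)R-s\dist(z,x)}\one_{\UU_{R'}(z)}(x)-e^{-s_0u}\one_{\{u<R\}}\big|\\
\le C\varepsilon e^{\eta R}e^{-(s_0+\eta)u}\one_{\{u<R+2\}}+e^{-s_0u}\one_{\{|u-R|\le2\varepsilon\}}.
\end{multline*}
Introduce the kernels
\[
b_R'=e^{-(s_0+\eta)u}\one_{\{u<R+2\}}|K_\gamma(w,x)|,\qquad
b_R''=e^{-s_0u}\one_{\{|u-R|\le2\varepsilon\}}|K_\gamma(w,x)|,
\]
which are of types $s_0+\eta$ and $s_0$. For every configuration, the triangle inequality in $L^q(\mu_\gamma)$ gives
\begin{equation}\label{sandwich}
\Big|e^{(s-s_0)R}\big(S_{R'}^{(s,z)}\big)^{1/q}-\big(S_R^{(s_0,z_0)}\big)^{1/q}\Big|
\le\Delta_R:=C\varepsilon e^{\eta R}S[b_R']^{1/q}+S[b_R'']^{1/q}.
\end{equation}
Note that $\Delta_R$ does not depend on $(s,z,R')$.

Let $Y(w)=\sum_{x\in X}b_R''(w,x)$. In geodesic polar coordinates about $z_0$, both $e^{-s_0u}|K_\gamma(w,x)|$ and the density of $\lambda$ vary by bounded factors on each radial segment $|u-R|\le2$. Hence \eqref{bracket} gives $\E Y(w)\le C\varepsilon\delta_R(w)^{s_0-\gamma}$. By \eqref{moments},
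\[
\E Y^q\le(\E Y)^{1/2}(\E Y^{2q-1})^{1/2}\le C\varepsilon^{1/2}\delta_R^{q(s_0-\gamma)} .
\]
Integrating in $w$, we find $\E S[b_R'']\le C\varepsilon^{1/2}M_R(s_0)$. Lemma~\ref{lem-upper} and \eqref{BC} now imply
\begin{equation}\label{Delta}
\frac{\|\Delta_R\|_{L^q(\PP)}}{M_R(s_0)^{1/q}}\le C\varepsilon^{1/(2q)},\qquad
\limsup_{\varepsilon\mathbb N\ni R\to\infty}\frac{\Delta_R}{M_R(s_0)^{1/q}}\le C\varepsilon^{1/(2q)}\quad\text{a.s.}
\end{equation}

\subsection{The conclusion}
Apply \eqref{sandwich} once for the given configuration and once in $L^q(\PP)$, with $R$ a point of $\varepsilon\mathbb N$ nearest to $R'$. In the quotient, the factor $e^{(s-s_0)R}$ cancels. Combine this with \eqref{Delta}, Lemma~\ref{lem-mean} and the law of large numbers at $(s_0,z_0)$ along $\varepsilon\mathbb N$. For small $\varepsilon$ it follows that almost surely
\[
\limsup_{R'\to\infty}\Big|\Big(\frac{S_{R'}^{(s,z)}}{\E S_{R'}^{(s,z)}}\Big)^{1/q}-1\Big|\le C\varepsilon^{1/(2q)}
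\]
for all $(s,z)$ in the $\varepsilon$-neighbourhood of $(s_0,z_0)$ in $J\times\B$.

Given an integer $j\ge1$, choose for each $(s_0,z_0)$ an $\varepsilon$ making the right side less than $1/j$. Countably many of the resulting neighbourhoods cover $J\times\B$. Intersecting the corresponding events, over all $j$ and both choices of $J$, proves the theorem. \qed

\section{The proof of Lemma~\ref{lem-lower}}
Let $b$ be the kernel defining $\Theta=\Theta_R^{(s,z)}$ and $S_R$. By \eqref{hyp}, the estimate \eqref{cost} holds with $\theta=0$. Put
\[
\Lambda_R=\UU_{R-1}(z)\ \text{ if }\tau\le n,\qquad
\Lambda_R=\UU_{R-1}(z)\setminus\UU_{R-2}(z)\ \text{ if }\tau>n .
\]
Then $\int_{\Lambda_R}m^2\dd\lambda\asymp V_R(s)$ for $R\ge3$. Moreover, for $a\in\Lambda_R$ and every radial function $h\ge0$,
\begin{equation}\label{radial}
\int_{\UU_R(z)}m(y)\,h(\varphi_a(y))\dd\lambda(y)\le Cm(a)\int_\B h\dd\lambda .
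\end{equation}
For $\tau>n$ this holds because $m\le Cm(a)$ on $\UU_R(z)$. For $0\le\tau\le n$, we have
\[
\frac{m(\varphi_a(r\zeta))}{m(a)}=\Big(\frac{1-r^2}{|1-\ip{r\zeta}a|^2}\Big)^{n-\tau},\qquad
\int_{\partial\B}\frac{\mathrm{d}\sigma(\zeta)}{|1-\ip{r\zeta}a|^{2n}}=\frac1{(1-r^2|a|^2)^{n}}.
\]
By Jensen's inequality the spherical means of $m\circ\varphi_a$ are at most $m(a)$, and \eqref{radial} follows.

We shall show that a cluster of $k$ points near $a$ adds at least a multiple of $k^qm(a)$ to $S_R$ on average, when $k$ is large. The points that it repels account for only $O(k)\,m(a)$.

\subsection{The choice of clusters}
\begin{lemma}\label{lem-cluster}
Let $\ell\ge1$ and $k=\binom{\ell+n}n$. There is a nonempty open set $O\subset\UU_{r_\gamma}(0)^k$ of tuples of distinct points such that
\[
\delta(y)^\nu H_\xx(y,y)\le Ch_\ell(y),\qquad h_\ell:=\min\{1,(\ell\delta)^\nu\},
\]
for all $\xx\in O$ and $y\in\B$. The constant $C$ does not depend on $\ell$.
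\end{lemma}

\begin{proof}
There are $k$ multi-indices $I$ with $|I|\le\ell$. Choose $\eta_1,\dots,\eta_k\in\C^n$ so that the matrix $(\bar\eta_i^{\,I})$ is invertible, and let $(t_{Ii})$ be its inverse. Write $K_\nu(y,x)=\sum_I\kappa_Iy^I\bar x^I$, where all $\kappa_I>0$. As $\varepsilon\to0$,
\[
\varepsilon^{-|I|}\sum_it_{Ii}K_\nu(y,\varepsilon\eta_i)\longrightarrow\kappa_Iy^I\qquad(|I|\le\ell),
\]
uniformly on $\B$. By Gram--Schmidt orthogonalization, $H_{(\varepsilon\eta_1,\dots,\varepsilon\eta_k)}(y,y)$ converges uniformly to
\[
\sum_{|I|\le\ell}\kappa_I|y^I|^2=\sum_{i=0}^{\ell}\frac{\Gamma(\nu+i)}{\Gamma(\nu)\,i!}|y|^{2i}\le C\ell^\nu .
\]
Fix a sufficiently small $\varepsilon$, and let $O$ be a sufficiently small neighbourhood of $(\varepsilon\eta_1,\dots,\varepsilon\eta_k)$. By continuity, $H_\xx(y,y)\le2C\ell^\nu$ for $\xx\in O$. Finally, $H_\xx(y,y)\le K_\nu(y,y)=\delta(y)^{-\nu}$.
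\end{proof}

\subsection{The estimate for the effect of a cluster}
\begin{lemma}\label{lem-gain}
There is $\ell$ such that, for all $R\ge3$, $a\in\Lambda_R$ and $\xx\in\varphi_a(O)$,
\[
\E^\xx S_R(X\cup\xx)-\E S_R\ge m(a).
\]
\end{lemma}

\begin{proof}
In this proof, constants do not depend on $\ell$, $a$ or $\xx$. Put $A(w)=\sum_ib(w,x_i)$. All $x_i$ lie in $\UU_R(z)$, so \eqref{positive} gives $|A|\ge ck\delta(a)^{s-\gamma}$ on $\UU_{r_\gamma}(a)$. Thus $\int|A|^q\dd\mu_\gamma\ge ck^qm(a)$. By \eqref{moments} and \eqref{cost},
\[
\E^\xx\int|A|\,|\Theta|^{q-1}\dd\mu_\gamma\le Ck\,m(a).
\]
We also have the pointwise inequality
\[
|\Theta+A|^q-|\Theta|^q\ge2^{-q}|A|^q-(q+1)|A||\Theta|^{q-1}.
\]
It follows from convexity if $|A|\le2|\Theta|$, and from $|\Theta+A|\ge|A|/2$ otherwise. Therefore
\begin{equation}\label{gain}
\E^\xx S_R(X\cup\xx)-\E^\xx S_R(X)\ge(ck^q-Ck)\,m(a).
\end{equation}

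It remains to compare $\E^\xx S_R$ with $\E S_R$. By (P1) and (P2), couple $X'\sim\PP^\xx$ and $X\sim\PP$ so that $X'\subset X$. The intensity of $X\setminus X'$ is $H_\xx(y,y)\dd\mu_\nu(y)$. By Lemma~\ref{lem-cluster} and invariance, it is at most $Ch_\ell(\varphi_a(y))\dd\lambda(y)$. Convexity gives
\[
S_R(X)-S_R(X')\le\sum_{y\in X\setminus X'}\Psi(y,X),\qquad
\Psi(y,X)=q\int|b(w,y)|\,|\Theta(X)(w)|^{q-1}\dd\mu_\gamma(w).
\]
Fix an integer $j$ with $\nu(1-1/j)>n$. The function $\Psi$ vanishes for $y\notin\UU_R(z)$. Minkowski's inequality, \eqref{moments} and \eqref{cost} give $\E^y\Psi(y,X\cup\{y\})^j\le Cm(y)^j$.

Put $T(y)=m(y)h_\ell(\varphi_a(y))^{-1/j}$, and use $\Psi\le T+T^{1-j}\Psi^j$ on $\UU_R(z)$. Summing the first term over $X\setminus X'$ and the second over all of $X$, we get
\[
\E S_R-\E^\xx S_R\le C\int_{\UU_R(z)}m\cdot(h_\ell\circ\varphi_a)^{1-1/j}\dd\lambda
\le Cm(a)\int_\B h_\ell^{1-1/j}\dd\lambda\le C\ell^nm(a).
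\]
The last two steps use \eqref{radial} and the choice of $j$. Since $\ell^n\le n!\,k$, this and \eqref{gain} bound the difference in the lemma from below by $(ck^q-Ck)m(a)$. As $q>1$, any large $\ell$ will do.
\end{proof}

\subsection{The conclusion: the proof of Lemma~\ref{lem-lower}}
Fix $\ell$ as in Lemma~\ref{lem-gain}, and put
\[
\xi_a=\#\big(X^k\cap\varphi_a(O)\big),\qquad G=\int_{\Lambda_R}\xi_a\,m(a)\dd\lambda(a).
\]
By (P1) and invariance, for $a\in\Lambda_R$,
\[
\Cov(S_R,\xi_a)=\int_{\varphi_a(O)}\big(\E^\xx S_R(X\cup\xx)-\E S_R\big)\dd\rho_k(\xx)\ge\rho_k(O)\,m(a).
\]
Since $\rho_k(O)>0$, we obtain $\Cov(S_R,G)\ge cV_R(s)$. The family $(\xi_a)$ is $1$-local, so Lemma~\ref{lem-local} gives $\Var G\le CV_R(s)$. Hence
\[
\Var S_R\ge\frac{\Cov(S_R,G)^2}{\Var G}\ge cV_R(s),
\]
as required. \qed

\section{The proof of Theorem~\ref{thm-clt}}
The order of the variance follows from Lemmas~\ref{lem-upper} and~\ref{lem-lower}. We turn to the two limit statements.

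\subsection{The central limit theorem for bounded local functionals}
The following argument adapts Bolthausen's method \cite{Bo}. The covariance bound in it is a standard consequence of negative association; see \cite{PDL} for its use with determinantal processes in Euclidean space.

\begin{lemma}\label{lem-localclt}
Fix $L,T>0$ and $t\in\R$. Let $(\xi_w)$ be $L$-local, with $\E\xi_w=0$ and $|\xi_w|\le T$. Let $g\ge0$ be bounded and compactly supported, with $\|g\|_{L^2(\lambda)}\le T$. Put $W=\int\xi_wg(w)\dd\lambda(w)$. Then, uniformly in $(\xi_w)$ and $g$,
\[
\E e^{itW}-e^{-t^2\E W^2/2}\longrightarrow0\qquad\text{as }\|g\|_\infty\to0 .
\]
\end{lemma}

\begin{proof}
Let $F_1,F_2$ be real functionals of the restrictions of $X$ to disjoint relatively compact sets. Suppose that $|D_xF_i|\le f_i(x)$, with $f_i$ bounded and supported in the respective set, and let $\Sigma_i=\sum_{x\in X}f_i(x)$. The functionals $\Sigma_i\pm F_i$ are increasing, so (P3) gives
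\[
\Cov(\Sigma_1+F_1,\Sigma_2\pm F_2)+\Cov(\Sigma_1-F_1,\Sigma_2\mp F_2)\le0.
\]
Therefore
\begin{equation}\label{NA}
|\Cov(F_1,F_2)|\le-\Cov(\Sigma_1,\Sigma_2)=c_\nu^2\iint f_1(x)f_2(y)\delta(\varphi_x(y))^\nu\dd\lambda(x)\dd\lambda(y).
\end{equation}

For $L'>2L$, put
\[
W_w=\int_{\UU_{L'}(w)}\xi_vg(v)\dd\lambda(v),\qquad \tilde g(y)=\int_{\UU_L(y)}g\dd\lambda .
\]
Then $|D_x\xi_w|\le2T\one_{\UU_L(w)}(x)$ and $|D_y(W-W_w)|\le2T\tilde g(y)\one_{\{\dist(w,y)\ge L'-L\}}$. Also $\|\tilde g\|_{L^2(\lambda)}\le C$. For any $1$-Lipschitz function $\psi$, \eqref{NA} and $2\tilde g(x)\tilde g(y)\le\tilde g(x)^2+\tilde g(y)^2$ give
\begin{equation}\label{far}
\begin{split}
\int\big|\E[\xi_w\psi(W-W_w)]\big|\,g(w)\dd\lambda(w)
&\le C\iint_{\dist(x,y)\ge L'-2L}\tilde g(x)\tilde g(y)\delta(\varphi_x(y))^\nu\dd\lambda\dd\lambda\\
&\le Ce^{-(\nu-n)L'}.
\end{split}
\end{equation}

Let $Q=\int\xi_wW_wg(w)\dd\lambda(w)$. By \eqref{far}, $|\E Q-\E W^2|\le Ce^{-(\nu-n)L'}$. The family $(\xi_wW_w)$ is $(L+L')$-local and bounded by $C_{L'}\|g\|_\infty$, so Lemma~\ref{lem-local} gives $\Var Q\le C_{L'}\|g\|_\infty^2$. The Cauchy--Schwarz inequality gives $\int W_w^2g(w)\dd\lambda(w)\le C_{L'}\|g\|_\infty$. Now write
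\[
We^{itW}=\int\xi_we^{it(W-W_w)}g(w)\dd\lambda(w)+e^{itW}\int\xi_w\big(1-e^{-itW_w}\big)g(w)\dd\lambda(w).
\]
Take expectations. Apply \eqref{far} to the first term, and use $1-e^{-itW_w}=itW_w+O(t^2W_w^2)$ in the second. For $\chi(t)=\E e^{itW}$ this yields, locally uniformly in $t$,
\[
\chi'(t)=-t\,\E[W^2]\,\chi(t)+O\big(e^{-(\nu-n)L'}+C_{L'}\|g\|_\infty\big).
\]
Solving this equation with $\chi(0)=1$ shows that $\chi(t)-e^{-t^2\E W^2/2}$ obeys the same error bound. Let $\|g\|_\infty\to0$, and then $L'\to\infty$.
\end{proof}

\subsection{The estimates for truncated kernels}
Let $b_R$ be the kernel defining $S_R$, and put $b_{R,L}=b_R\one_{\{\dist(w,x)<L\}}$.

\begin{lemma}\label{lem-trunc}
Under the assumptions of Theorem~\ref{thm-clt}, there are $c,C>0$ such that
\[
\Var(S_R-S[b_{R,L}])\le Ce^{-cL}V_R(s)\qquad(R,L\ge1).
\]
If $s>s_2$, then also $\Var(S_{R'}-S_R)\le Ce^{-cR}$ for $R'\ge R\ge1$.
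\end{lemma}

\begin{proof}
Let $\phi(A)=|A|^q$ on $\C=\R^2$, and $\alpha=\min\{1,q-1\}$. We have $\phi(A+a)-\phi(A)=\int_0^1\nabla\phi(A+ta)\cdot a\dd t$ and
\[
|\nabla\phi(A)-\nabla\phi(A')|\le C|A-A'|^\alpha(|A|+|A'|)^{q-1-\alpha}.
\]
For kernels with $|b'|\le|b|$, the inequalities of Minkowski and H\"older and \eqref{moments} therefore give
\begin{equation}\label{difference}
\|D_x(S[b]-S[b'])\|_{L^2(\PP^x)}\le C\int\Big(|b-b'|\,[b]^{q-1}+|b|\,[b-b']^\alpha[b]^{q-1-\alpha}\Big)\dd\mu_\gamma(w).
\end{equation}
Both $s$ and $\beta$ lie in $(n,\gamma)$. Choose $\varepsilon>0$ so that $s-\varepsilon$ and $\beta-\varepsilon$ lie in $(n,\gamma-2\varepsilon)$. Recall that $[b_R]\le C\delta^{s-\gamma}$.

First take $b=b_R$ and $b'=b_{R,L}$. By \eqref{distance},
\[
|b-b'|\le e^{\varepsilon(\dist(w,x)-L)}|b|\le Ce^{-\varepsilon L}\frac{\delta(w)^{-\varepsilon}\delta(x)^{s-\varepsilon}}{|1-\ip wx|^{\gamma-2\varepsilon}} .
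\]
Applying \eqref{FR} in $x$ gives $[b-b']\le Ce^{-\varepsilon L}\delta^{s-\gamma}$. Applying it in $w$ then bounds \eqref{difference} by $Ce^{-\alpha\varepsilon L}m(x)\one_{\UU_R(z)}(x)$. Lemma~\ref{lem-poincare} gives the first assertion.

Next take $b=b_{R'}$ and $b'=b_R$. Now $|b-b'|\le Ce^{-\varepsilon R}\delta(x)^{s-\varepsilon}|K_\gamma(w,x)|$, so $[b-b']\le Ce^{-\varepsilon R}\delta^{s-\varepsilon-\gamma}$. By \eqref{FR}, the right side of \eqref{difference} is at most $Ce^{-\alpha\varepsilon R}\delta(x)^{n-\tau-\varepsilon}$. If $s>s_2$, then $\tau<n/2$, so $\delta^{n-\tau-\varepsilon}\in L^2(\lambda)$ for small $\varepsilon$. Lemma~\ref{lem-poincare} gives the second assertion.
\end{proof}

\subsection{The conclusion}
Let $s>s_2$. By Lemma~\ref{lem-trunc}, $S_R-\E S_R$ is Cauchy in $L^2(\PP)$, and its increments along the integers have summable $L^2$-norms. The limit has positive variance by Lemma~\ref{lem-lower}. This proves (ii).

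Let $s\le s_2$, that is, $\tau\ge n/2$. By \eqref{notation},
\[
S[b_{R,L}]=\int_{\UU_{R+L}(z)}\xi_w\,m(w)\dd\lambda(w),\qquad
\xi_w=c_\gamma\Big|\delta(w)^{\gamma-s}\sum_{x\in X}b_{R,L}(w,x)\Big|^q .
\]
The family $(\xi_w)$ is $L$-local, and $\xi_w\le C\,\#(X\cap\UU_L(w))^q$. Put $\xi_w^T=\min\{\xi_w,T\}$ and
\[
g_R=\frac{m\one_{\UU_{R+L}(z)}}{\sqrt{\Var S_R}},\qquad
W_R=\int\big(\xi_w^T-\E\xi_w^T\big)g_R(w)\dd\lambda(w).
\]
By Lemma~\ref{lem-lower}, $\|g_R\|_{L^2(\lambda)}\le C_L$ and
\[
\|g_R\|_\infty\le C_L\frac{\max\{1,e^{(\tau-n)R}\}}{\sqrt{V_R(s)}}\longrightarrow0 .
\]
Hence, for fixed $L$ and $T$, Lemma~\ref{lem-localclt} gives $\E e^{itW_R}-e^{-t^2\E W_R^2/2}\to0$. Since $0\le\xi_w-\xi_w^T\le\xi_w^2/T$, Lemmas~\ref{lem-local} and~\ref{lem-trunc} give
\[
\Big\|\frac{S_R-\E S_R}{\sqrt{\Var S_R}}-W_R\Big\|_{L^2(\PP)}\le Ce^{-cL}+\frac{C_L}T\qquad(R\ge3).
\]
The same bound holds for $\big|\|W_R\|_{L^2(\PP)}-1\big|$. Let $R$, $T$ and $L$ tend to infinity, in this order. The characteristic function of $(S_R-\E S_R)/\sqrt{\Var S_R}$ then converges to $e^{-t^2/2}$, which proves (i). \qed

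\section{The proof of Theorem~\ref{thm-main}: the remaining cases}\label{sec-rest}
Since $e^{-s\dist(z,x)}\asymp\delta(x)^s$, absolute convergence does not depend on $z$ and is monotone in $s$. The sums of $\delta(x)^n$ over $X\cap\UU_R(0)$ have means tending to infinity and, by \eqref{linvar}, bounded variances. So $\sum_{x\in X}\delta(x)^n=\infty$ almost surely, and $f=1$ settles the case $s\le n$ for every $p$. On the other hand, taking expectations shows that almost surely $\sum_{x\in X}\delta(x)^s<\infty$ for all $s>n$.

\subsection{The convergence for $p>1$}
It suffices to treat each rational $s\in(s_1,\gamma)$. Put $\Theta^*=\sum_{x\in X}\delta(x)^s|K_\gamma(\cdot,x)|$. By \eqref{FR} and \eqref{moments},
\[
\E\|\Theta^*\|_{L^q(\mu_\gamma)}^q\le C\int\delta^{n+q(s-s_1)}\dd\lambda<\infty .
\]
Thus $\Theta^*\in L^q(\mu_\gamma)$ almost surely. On this event, the reproducing formula gives
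\[
\sum_{x\in X}\delta(x)^s|f(x)|\le\int|f|\,\Theta^*\dd\mu_\gamma<\infty\qquad\text{for all }f\in A^p_\gamma.
\]

\subsection{The case $0<p\le1$}\label{sec-small-p}
Here $s_1=\gamma/p$. The standard bound $|f|\le C\|f\|_{A^p_\gamma}\delta^{-\gamma/p}$ shows that $A^p_\gamma\subset A^r_{\gamma r/p}$ for $r>1$. The threshold for the latter space is $\gamma/p+n(1-1/r)$. Letting $r\downarrow1$ along a sequence proves the convergence for $s>s_1$.

For the divergence it suffices to treat all $s\in[s_0,s_1]$, where $s_0\in(n,s_1)$ is fixed. Take $\omega>s_1$ and put
\[
f_w=\delta(w)^{\omega-s}K_\omega(\cdot,w),\qquad
g_w(x)=\sum_{t\in\{s_0,s_1\}}\delta(w)^{\omega-t}\delta(x)^t|K_\omega(x,w)|.
\]
Each $f_w$ is bounded, and $\delta^s|f_w|\le g_w$. By \eqref{FR},
\[
\|f_w\|_{A^p_\gamma}^p\le C\delta(w)^{\gamma-ps}\le C,\qquad C_0:=\sup_wc_\nu\int g_w\dd\lambda<\infty .
\]

Fix $k\ge1$, and let $N_w=\#(X\cap\UU_{r_\omega}(w))$. Let $Y_w$ be the sum of $g_w$ over $X\setminus\UU_{r_\omega}(w)$ if $N_w\ge k$, and $Y_w=\infty$ otherwise. Every Palm measure has intensity at most $c_\nu\lambda$. So (P1) and Markov's inequality give
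\[
\E\Big[\binom{N_w}k\one_{\{Y_w\le2C_0\}}\Big]\ge\frac12\,\E\binom{N_w}k>0 .
\]
The law of $N_w$ does not depend on $w$. By the Cauchy--Schwarz inequality, $\inf_w\PP(Y_w\le2C_0)>0$.

Fix a sequence with $|w_j|\to1$. By Fatou's lemma, the event $\{\liminf_jY_{w_j}\le2C_0\}$ has positive probability. It is a tail event, because $g_{w_j}\to0$ locally uniformly and the balls $\UU_{r_\omega}(w_j)$ leave every compact set. By (P4), almost surely it occurs for every $k$. None of these events depends on $(s,z)$.

On their intersection, \eqref{positive} shows that for all $z\in\B$, $s\in[s_0,s_1]$ and $k\ge1$,
\[
\sup_j\operatorname{Re}\sum_{x\in X}e^{-s\dist(z,x)}f_{w_j}(x)\ge ck-C,
\]
where $c,C>0$ do not depend on $k$. The supremum is therefore infinite. If \eqref{series} converged for all $f\in A^p_\gamma$, its sum would be a continuous functional, by the Banach--Steinhaus theorem for $F$-spaces. It would then be bounded on the bounded set $\{f_{w_j}\}$, a contradiction. Theorem~\ref{thm-main} is proved. \qed

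\end{document}
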